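# The Offline Cost of Rate-Optimal Top-$K$ Secure Aggregation with Self-Generated Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The top-$K$ secure aggregation scheme of Tang, Zhu and Tang keeps each masked input as short as the sparse gradient. To do so, every pair of users exchanges $\Theta(L^2)$ symbols offline, where $L$ is the model dimension. We determine how much offline communication is needed for optimal online communication. We consider dealer-free schemes in which each user masks its input with its own randomness, at least $U$ of $N>U$ users survive, and at most $T$ collude. Let $E_j$ be the logarithm of the number of possible sums of $j$ inputs, each with exactly $K$ nonzero entries. For fixed $N,U,T$ and field, $K\to\infty$ and any $L\ge K$, we construct a scheme whose masked inputs have length $(1+o(1))E_1$. Its mask-elimination and offline messages have length $(1+o(1))E_{N-1}/(U-T)$. The scheme uses a public seed and has vanishing error and leakage. We prove that, in this model, both online costs are asymptotically minimal, and so is the offline cost among schemes with minimal mask-elimination cost. For $K=o(L)$, the offline cost is $\Theta(K\log(L/K))$. With zero error and perfect security, we reduce the offline cost from quadratic to linear in $L$, adding only $O(\log L)$ symbols online. The encoders use exhaustive search.

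## I. Introduction

Secure aggregation [2] lets the participants in federated learning add their gradients without disclosing them. For dense gradients, the optimal online rates under dropouts and collusion are known with a server [3] and without one [5]. The masks need not come from a trusted party, since each user can secret-share its own mask in an offline phase [4]. The communication spent on distributing keys has recently become a subject in its own right [6], [7], again for dense inputs.

For sparsified gradients, the selected coordinates must also be hidden. Sami and Güler [8] treated random-$K$ selection. Tang, Zhu and Tang [1] treated top-$K$ selection, where the coordinates depend on the private data. Their masked input contains only $K$ values and $K$ positions. In exchange, each user secret-shares two $L\times L$ matrices, and the second online message still has length proportional to $L$. They identified the offline overhead as the obstacle to scaling, and suggested computational security as a way around it.

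Other known techniques give up something else. One can compress the inputs with a common linear hash, as in [9], and then run a dense scheme. The hash must be long enough to identify the *aggregate*, so for very sparse inputs the masked input grows by a factor of about $N-1$. One-time truth tables [10] have short online messages, but need a dealer and exponentially long keys. Distributed point functions shorten the shares of sparse vectors, but rely on computational assumptions [11] or on an honest majority [12].

This paper shows that the shortest possible masked input can be had at the offline cost of linear hashing, for all thresholds $1\le T<U<N$. Put $D=U-T$, and let $E_j$ be as in the abstract. The table lists the length of one message in each phase.

| Scheme | Offline | Masked input | Mask elimination | Error and leakage |
|---|---|---|---|---|
| [1] | $2L^2/D$ | $K+\log\binom LK$ | $L/D$ | zero |
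| Theorem 1 | $4DL$ | $K+\log\binom LK+O(\log L)$ | $\lceil L/D\rceil$ | zero |
| Linear hash and [4] | $E_{N-1}/D$ | $E_{N-1}$ | $E_{N-1}/D$ | vanishing |
| Theorem 2 | $E_{N-1}/D$ | $E_1$ | $E_{N-1}/D$ | $e^{-\Omega(K)}$ |

The last two rows hold up to a factor arbitrarily close to one. They assume fixed $N,U,T$ and field, large $K$, exactly $K$ nonzero entries, and a public seed independent of the inputs.

Theorems 3 and 4 give the converse for dealer-free schemes with self-generated masks, linear or not. Both online costs in the last row are minimal. The offline cost is minimal whenever the mask-elimination cost is. If $U=T+1$, or if $U\le2T$ and $(N-D)K\ge L$, the last row determines the entire asymptotic region of the three costs.

The main idea is to exchange the roles of the two objects in [1]. There, a secret permutation is shared offline and applied to a public sparse vector. Here, a secret sparse vector is shared offline, and the user later announces a public permutation that carries it to the input. Taking this permutation from a short list makes its index about as short as the input. Permuting hashed blocks instead of coordinates makes the shared secret about as short as the aggregate.

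Announcing an element of a public random list is an idea from remote state preparation [13] and channel synthesis [14]. Public permutations are also used to derandomize preprocessed shuffles [15]. Our other tools are packed secret sharing [16], universal linear source codes [17], and hash tables in the manner of coded compressed sensing [18]. The converse is related to the residual-function argument of [19].

*Notation:* We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are to base $q$, except for $\ln$. Total variation distance is denoted by $\Delta$. We use three standard facts.

- *Chernoff bounds.* A sum $S$ of independent indicators with mean $\mu$ satisfies $\Pr[|S-\mu|>\eta\mu]\le2e^{-\eta^2\mu/3}$ for $\eta\le1$. Also, $\Pr[S\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$.
- *Bounded differences.* Suppose that each of $t$ independent variables affects a function by at most $\sigma$. Then the function deviates from its mean by $x$ in a given direction with probability at most $e^{-2x^2/(t\sigma^2)}$.
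- *Types* [20]. Sequences of length $t$ over at most $q$ letters have at most $(t+1)^q$ types. The class of type $P$ has at most $q^{tH(P)}$ elements, and its probability under $P^t$ is at least $(t+1)^{-q}$.

## II. Problem Formulation

Let $1\le T<U<N$ and $D=U-T$, and let $q\ge N+U$ be a prime power. User $n\in[N]$ holds a sparsified input $\mathbf w_n$ from a set $\mathcal W\subseteq\mathbb F_q^L$. The inputs are arbitrary, but do not depend on the randomness of the scheme.

Write $\mathcal W_K$ and $\mathcal W_{\le K}$ for the sets of vectors with exactly $K$ and at most $K$ nonzero entries. Top-$K$ selection always gives a vector in $\mathcal W_{\le K}$. It gives one in $\mathcal W_K$ whenever the quantized gradient has at least $K$ nonzero entries.

**Offline Phase:** There are a public random variable $\Theta$ and private random variables $V_1,\dots,V_N$, all independent. User $n$ privately sends each other user $m$ a function $M_{n\to m}$ of $(\Theta,V_n)$. User $m$ then holds $Z_m=(\Theta,V_m,\{M_{n\to m}\}_{n\ne m})$.

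**Masked-Input Phase:** User $n$ broadcasts a function $X_n$ of $(\Theta,V_n,\mathbf w_n)$. The users that survive this phase form a set $\mathcal U_1$.

**Mask-Elimination Phase:** User $n\in\mathcal U_1$ broadcasts a function $Y_n^{\mathcal U_1}$ of $(Z_n,\mathbf w_n,\{X_m\}_{m\in\mathcal U_1})$. The survivors form a set $\mathcal U_2\subseteq\mathcal U_1$ with $|\mathcal U_2|\ge U$.

The masks are thus *self-generated*: $X_n$ does not use the offline messages that user $n$ has received. This is the architecture of [1] and [4]. It excludes dealers, interactive key distribution and pairwise cancelling masks, and our converse makes no claim about those.

An *$\varepsilon$-scheme* meets the following constraints for all admissible $\mathcal U_1$ and $\mathcal U_2$.

- **Correctness:** For all inputs, each user in $\mathcal U_2$ recovers $\sum_{n\in\mathcal U_1}\mathbf w_n$ with probability at least $1-\varepsilon$. It uses its own input and offline data, together with $\{X_n\}_{n\in\mathcal U_1}$ and $\{Y_n^{\mathcal U_1}\}_{n\in\mathcal U_2}$.
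- **Security:** The view of a set $\mathcal T$ of at most $T$ users is $(\Theta,\{Z_n\}_{n\in\mathcal T},\{X_n,Y_n^{\mathcal U_1}\}_{n\in\mathcal U_1})$. If two input tuples agree on $\mathcal T$ and have the same sum over $\mathcal U_1$, the two views are within total variation distance $\varepsilon$.

A $0$-scheme for $\mathcal W_{\le K}$ satisfies the correctness and security constraints of [1] for every input distribution.

A scheme has *costs* $(\ell_0,\ell_1,\ell_2)$ if the alphabets of $M_{n\to m}$, $X_n$ and $Y_n^{\mathcal U_1}$ have at most $q^{\ell_0}$, $q^{\ell_1}$ and $q^{\ell_2}$ elements, respectively. Dividing the costs by $L$ gives the rates.

Let $j\mathcal W$ be the set of sums of $j$ elements of $\mathcal W$, and put $E_j=\log|j\mathcal W|$. This sequence is nondecreasing and subadditive. For $\mathcal W=\mathcal W_K$,

$$
E_1=\log\binom LK+K\log(q-1),\qquad E_j=\log\sum_{i\le jK}\binom Li(q-1)^i\quad(j\ge2). \tag{1}
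$$

The second formula says that $j\mathcal W_K=\mathcal W_{\le jK}$. To see this, cover the support of a given vector by $j$ of its $K$-subsets. If the support has fewer than $K$ elements, use one $K$-superset $j$ times. Suitable values exist because every field element is a sum of any prescribed number, at least two, of nonzero elements.

Asymptotic statements keep $N,U,T$ and $q$ fixed. In particular, $E_j=(1+o(1))jK\log(L/K)$ when $K=o(L)$.

## III. The Proposed Sparse Secure Aggregation

### A. An Illustrated Example

Take $N=5$, $U=2$, $T=1$, $L=7$, $K=2$ and $q=32$. Index the coordinates by $0,\dots,6$, and let $\zeta$ generate $\mathbb F_{32}^*$, which has prime order $31$. For $a\in\{1,2,4\}$, $b\in\mathbb Z_7$ and $u,v\in\mathbb Z_{31}$, define a linear map $g$ by

$$
(g\mathbf r)_{(ak+b)\bmod 7}=\zeta^{u+vk}\,r_k,\qquad k=0,\dots,6 .
$$

Every pair of positions has exactly one ordering whose difference lies in $\{1,2,4\}$. Hence exactly one $(a,b)$ carries a given pair to another, and exactly one $(u,v)$ then adjusts the two values. So for any $\mathbf r,\mathbf w\in\mathcal W_2$, exactly one of these $21\cdot31^2=|\mathcal W_2|$ maps sends $\mathbf r$ to $\mathbf w$.

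**Offline Phase:** User $n$ draws $\mathbf r_n\in\mathcal W_2$ and $\mathbf z_n\in\mathbb F_q^7$ uniformly. It sends $\mathbf r_n+\alpha_m\mathbf z_n$ to user $m$, where the $\alpha_m$ are distinct and nonzero.

**Masked-Input Phase:** User $n$ announces the map $g_n$ with $g_n\mathbf r_n=\mathbf w_n$. Each map corresponds to exactly one value of $\mathbf r_n$. The announcement is therefore uniform, whatever the input.

**Mask-Elimination Phase:** User $m$ broadcasts

$$
\sum_{n\in\mathcal U_1}g_n(\mathbf r_n+\alpha_m\mathbf z_n)=\sum_{n\in\mathcal U_1}\mathbf w_n+\alpha_m\sum_{n\in\mathcal U_1}g_n\mathbf z_n .
$$

Any two of these messages give the aggregate. The aggregate and a user's own message determine all the others, so nothing more is revealed.

The costs are $\ell_1=E_1$ and $\ell_0=\ell_2=7$. The scheme of [1] has $\ell_0=98$ here.

### B. General Construction of Sparse Secure Aggregation

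We first isolate the property used in the example. A *key code* of size $(\ell_0,\ell_1,\ell_2)$ has public randomness $\Theta$ and independent private randomness $\kappa$. For each value of $\Theta$, it specifies:

- a key matrix $\mathbf R(\kappa)\in\mathbb F_q^{D\times\ell_0}$;
- a message $X(\kappa,\mathbf w)$ in a fixed set $\mathcal X$ with $|\mathcal X|\le q^{\ell_1}$;
- a linear *sketch* $\mathbf A:\mathbb F_q^L\to\mathbb F_q^{D\times\ell_2}$, with a decoder;
- matrices $\boldsymbol\Phi(x)\in\mathbb F_q^{\ell_0\times\ell_2}$ and $\boldsymbol\Psi(x)\in\mathbb F_q^{D\times\ell_2}$ for each $x\in\mathcal X$.

Given $\eta\ge0$, call a value of $\Theta$ *good* for $\mathbf w$ if $X$ is within distance $\eta$ of uniform and

$$
\mathbf R\,\boldsymbol\Phi(X)+\boldsymbol\Psi(X)=\mathbf A(\mathbf w)\quad\text{for every }\kappa. \tag{2}
$$

A vector $\mathbf w$ is *$\eta$-encodable* if $\Theta$ is good for it with probability at least $1-\eta$. A vector $\mathbf s$ is *$\eta$-decodable* if the decoder recovers it from $\mathbf A(\mathbf s)$ with probability at least $1-\eta$.

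Suppose that all vectors in $\mathcal W$ are $\eta$-encodable, and that all vectors in $j\mathcal W$ are $\eta$-decodable for $1\le j\le N-1$. Fix distinct field elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_U$.

**Offline Phase:** User $n$ draws $\kappa_n$ and forms $\mathbf R_n=\mathbf R(\kappa_n)$. It chooses a row vector $\mathbf f_n(x)$ of $\ell_0$ polynomials of degree less than $U$. For $u\le D$, the value $\mathbf f_n(\beta_u)$ is row $u$ of $\mathbf R_n$. For $u>D$, the values are independent and uniform. It sends $M_{n\to m}=\mathbf f_n(\alpha_m)$.

**Masked-Input Phase:** User $n$ broadcasts $X_n=X(\kappa_n,\mathbf w_n)$.

**Mask-Elimination Phase:** User $m$ broadcasts $Y(\alpha_m)$, where

$$
Y(x)=\sum_{n\in\mathcal U_1}\mathbf f_n(x)\,\boldsymbol\Phi(X_n).
$$

Any $U$ of these messages determine $Y(x)$. Let $\mathbf s$ be the aggregate. If $\Theta$ is good for all inputs, then by (2) the vectors $Y(\beta_1),\dots,Y(\beta_D)$ are the rows of

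$$
\mathbf A(\mathbf s)-\sum_{n\in\mathcal U_1}\boldsymbol\Psi(X_n). \tag{3}
$$

User $m$ thus obtains $\mathbf A(\mathbf s-\mathbf w_m)$, decodes it, and adds $\mathbf w_m$. It errs with probability at most $(N+1)\eta$.

*Security Analysis:* Fix $\mathcal T$ and two input tuples as in the security constraint. Except with probability $2N\eta$, the value of $\Theta$ is good for all their entries. Condition on such a value.

Choose $\mathcal T'\supseteq\mathcal T$ of size $T$, and put $G_n=\{\mathbf f_n(\alpha_m)\}_{m\in\mathcal T'}$. A polynomial of degree less than $D+T$ is freely and uniquely specified by its values at $\beta_1,\dots,\beta_D$ and $\{\alpha_m\}_{m\in\mathcal T'}$. Hence $G_n$ is uniform and independent of $\kappa_n$. For the same reason, $Y(x)$ is determined by (3) and the pairs $(X_n,G_n)$.

The view is therefore a fixed function of $\mathbf s$, $\{\mathbf w_n,V_n\}_{n\in\mathcal T}$ and $\{X_n,G_n\}_{n\notin\mathcal T}$. The last collection is independent of the rest, and is within $N\eta$ of uniform under either tuple. In total, the two views are within $4N\eta$. The argument also allows the colluders to see the masked inputs of dropped users. We have proved the following.

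**Lemma 1.** *Suppose that a key code makes $\mathcal W$ $\eta$-encodable and $j\mathcal W$ $\eta$-decodable for $1\le j\le N-1$. Then there is a $4N\eta$-scheme whose costs are the size of the code.*

We will twice extend a key code by *adding $r$ check columns*. Include in $\Theta$ an independent, uniformly random linear map $\mathbf H:\mathbb F_q^L\to\mathbb F_q^{D\times r}$. Append a fresh uniform $D\times r$ matrix $\mathbf R'$ to the key, $\mathbf H(\mathbf w)+\mathbf R'$ to the message, and $\mathbf H(\mathbf w)$ to the sketch. This preserves encodability and increases the size by $(r,Dr,r)$. If the old sketch narrows $\mathbf s$ down to a list of at most $\Lambda$ vectors, the new one identifies it except with probability $\Lambda q^{-Dr}$.

### C. Linear Offline Cost with Perfect Security

The maps in the example were special. In general, a slightly longer random list can replace them. Its index is only nearly uniform, but a second key removes the bias exactly.

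**Lemma 2.** *Let a finite group act transitively on a set $\mathcal O$. Let $0<\eta\le1/2$ and $J=\lceil3\eta^{-2}|\mathcal O|\ln(4|\mathcal O|^2)\rceil$. There are group elements $g_1,\dots,g_J$ such that the following hold for every target $y\in\mathcal O$.*

*(a) From a uniform $z\in\mathcal O$, one can always select an index $j$ with $g_jz=y$, so that $j$ is within distance $\eta$ of uniform on $[J]$.*

*(b) From independent uniform $z_1,z_2\in\mathcal O$, one can always select $(\tau,j)$ with $g_jz_\tau=y$, so that $(\tau,j)$ is exactly uniform on $[2]\times[J]$.*

*Proof.* Draw the $g_j$ independently and uniformly. The number $c(z,y)$ of indices with $g_jz=y$ is binomial with mean $\mu=J/|\mathcal O|$. By the Chernoff bound and a union bound over the $|\mathcal O|^2$ pairs, some list has $|c(z,y)-\mu|\le\eta\mu$ for all $z,y$. Fix this list.

For (a), choose uniformly among the $c(z,y)>0$ admissible indices. Index $j$ is chosen with probability

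$$
\frac1{|\mathcal O|\,c(g_j^{-1}y,y)}\ge\frac1{(1+\eta)J},
$$

so the distance from uniform is at most $\eta$.

For (b), put $\phi(z)=c(z,y)/\mu-1$. Then $|\phi|\le1/2$, and $\phi$ has mean zero because $\sum_zc(z,y)=J$. Choose $\tau=1$ with probability $(1+\phi(z_1)-\phi(z_2))/2$, and $\tau=2$ otherwise. Averaging over the unused key gives, for $i=1,2$,

$$
\Pr[\tau=i,\ z_i=z]=\frac{1+\phi(z)}{2|\mathcal O|}=\frac{c(z,y)}{2J}.
$$

Now choose $j$ uniformly among the indices admissible for $z_\tau$. Each pair $(\tau,j)$ has probability $1/(2J)$. ∎

Let $\mathcal O\subseteq\mathbb F_q^S$ be an orbit of a group of invertible linear maps, and suppose that $\mathcal W\subseteq\mathbf P\mathcal O$ for a linear map $\mathbf P$. We build a key code with no public randomness.

Draw $z_1,z_2\in\mathcal O$ independently and uniformly. The $2DS$ columns of $\mathbf R$ are the products of a coordinate of $z_1$ or $z_2$ with a unit vector of $\mathbb F_q^D$. The sketch writes $\mathbf w$ into a $D\times\lceil L/D\rceil$ array, padded with zeros. Given $\mathbf w$, the user fixes $y\in\mathcal O$ with $\mathbf Py=\mathbf w$. It announces the pair $(\tau,j)$ of Lemma 2(b), with $\eta=1/2$.

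Every entry of $\mathbf w=\mathbf Pg_jz_\tau$ is now a publicly known linear combination of the coordinates of $z_\tau$. So (2) holds with $\boldsymbol\Psi=0$. The message is exactly uniform and the sketch is injective. Lemma 1 therefore gives a $0$-scheme, with $2J\le52|\mathcal O|\ln(2|\mathcal O|)$ possible messages.

For top-$K$ inputs, let $\mathcal O\subseteq\mathbb F_q^{2L}$ consist of the pairs $(\mathbf u,\mathbf v)$ in which $\mathbf u$ is the indicator of a $K$-set and $\mathbf v$ vanishes outside that set. This is an orbit of size $\binom LKq^K$ under the maps

$$
(\mathbf u,\mathbf v)\mapsto\big(\boldsymbol\Pi\mathbf u,\ \boldsymbol\Pi(\mathbf v+\operatorname{diag}(\mathbf a)\mathbf u)\big),
$$

where $\boldsymbol\Pi$ is a permutation matrix and $\mathbf a\in\mathbb F_q^L$. Its projection onto $\mathbf v$ is $\mathcal W_{\le K}$. This proves our first theorem.

**Theorem 1.** *If $\mathcal W$ lies in a linear image of an orbit $\mathcal O\subseteq\mathbb F_q^S$ of a linear group, then there is a $0$-scheme with*

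$$
\ell_0=2DS,\qquad\ell_1=\log|\mathcal O|+\log\big(52\ln(2|\mathcal O|)\big),\qquad\ell_2=\lceil L/D\rceil .
$$

*For $\mathcal W=\mathcal W_{\le K}$, this gives $\ell_0=4DL$ and $\ell_1\le K+\log\binom LK+\log L+O(1)$.*

The experiments in [1] have $D=2$, where the offline cost falls from $L^2$ to $8L$. The theorem also covers matrices of a given rank, which form an orbit under row and column operations.

### D. Keys of the Size of the Aggregate

To go below $L$, the user should share only a hash of its random vector. However, a hash of a permuted vector is generally not a linear function of the original hash. We therefore hash short blocks and permute whole blocks.

Let $\Gamma$ be a subgroup of $\mathbb F_q^*$. For $\mathbf v\in\mathbb F_q^L$, let $P_{\mathbf v}$ be the law of a uniformly chosen entry of $\mathbf v$ multiplied by a uniform element of $\Gamma$. Let $\mathbf G$ permute the coordinates uniformly and multiply them by independent uniform elements of $\Gamma$. Then $\mathbf G\mathbf v$ is uniform on the orbit $\mathcal O_{\mathbf v}=\{\mathbf v':P_{\mathbf v'}=P_{\mathbf v}\}$.

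Under the product law $P_{\mathbf v}^L$, every point of this orbit has probability $q^{-LH(P_{\mathbf v})}$. The orbit corresponds to a type class over the alphabet formed by $\{0\}$ and the cosets of $\Gamma$. Its probability is thus at least $(L+1)^{-q}$. Hence, for every set $\mathcal E$,

$$
\Pr[\mathbf G\mathbf v\in\mathcal E]\le(L+1)^qP_{\mathbf v}^L(\mathcal E),\qquad LH(P_{\mathbf v})\le\log|\mathcal O_{\mathbf v}|+q\log(L+1). \tag{4}
$$

**Lemma 3.** *For each $\xi\in(0,1]$ there are $\gamma,c,L_0>0$, depending only on $\xi,q,D$, with the following property. For every $L\ge L_0$, distribution $P$ on $\mathbb F_q$ and $h\in[0,1]$, there is a key code with*

$$
\ell_1\le(H(P)+\xi)L,\qquad\ell_2\le\ell_0\le(h/D+\xi)L .
$$

*In this code, every $\mathbf w$ with $\Delta(P_{\mathbf w},P)\le\gamma$ is $e^{-cL}$-encodable, and every $\mathbf s$ with $H(P_{\mathbf s})\le h$ is $e^{-cL}$-decodable.*

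*Proof.* Put $\delta=\xi/12$.

*Hashing a block.* For a block length $b$, let $\mathcal G\subseteq\mathbb F_q^b$ be the set of blocks with empirical entropy at most $h+\delta$. Choose $b\ge1/\delta$ so large that $(b+1)^{2q}q^{-\delta b}\le\delta/2$, and that $Q^b(\mathcal G)\ge1-\delta/2$ whenever $H(Q)\le h$. By Chebyshev's inequality and the uniform continuity of entropy, $b$ can be chosen to depend only on $\delta$ and $q$.

Let $a=\lceil b(h+2\delta)/D\rceil$, and draw a uniform linear map $\mathbf A_0:\mathbb F_q^b\to\mathbb F_q^{D\times a}$. A given element of $\mathcal G$ collides with some other element with probability at most $|\mathcal G|q^{-Da}\le(b+1)^qq^{-\delta b}$. Add up the fractions of colliding elements over the type classes in $\mathcal G$. The expected total is at most $\delta/2$, so we may fix $\mathbf A_0$ with every such fraction at most $\delta/2$.

Product laws are constant on type classes. Therefore, for every $Q$ with $H(Q)\le h$, a block drawn from $Q^b$ is recovered from its hash with probability at least $1-\delta$.

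*The key.* Let $t=\lfloor L/b\rfloor$. Form a multiset, called the *deck*, containing

$$
\big\lceil t\,(P^b(\sigma)+\delta q^{-b})\big\rceil
$$

copies of each block $\sigma\in\mathbb F_q^b$. Its size $t'$ satisfies $t\le t'\le(1+\delta)t+q^b\le(1+2\delta)t$ for large $L$. Let $\mathcal O$ be the set of its distinct orderings, on which the symmetric group acts transitively. The user draws $z\in\mathcal O$ uniformly and sets

$$
\mathbf R=[\mathbf A_0(z_1),\dots,\mathbf A_0(z_{t'})].
$$

To bound $|\mathcal O|$, set aside $\lfloor tP^b(\sigma)\rfloor$ copies of each $\sigma$. Under independent sampling from $P^b$, each ordering of this part has probability at least $q^{-tbH(P)}$. So there are at most $q^{LH(P)}$ such orderings. At most $\delta t+2q^b\le2\delta t$ blocks remain, and their places and values can be chosen in at most $2^{t'}q^{2\delta tb}$ ways. Since $t'\le2t\le2\delta L$,

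$$
\log|\mathcal O|\le(H(P)+4\delta)L. \tag{5}
$$

*Encoding.* Include $\mathbf G$ in $\Theta$. Let $\mathbf u_1,\dots,\mathbf u_t$ be the first $t$ blocks of $\mathbf G\mathbf w$, and define

$$
\mathbf A(\mathbf w)=[\mathbf A_0(\mathbf u_1),\dots,\mathbf A_0(\mathbf u_t)].
$$

Take $\gamma=\delta q^{-b}/(2b)$. If $\Delta(P_{\mathbf w},P)\le\gamma$, then $P_{\mathbf w}^b(\sigma)\le P^b(\sigma)+\delta q^{-b}/2$ for every $\sigma$. By (4) and bounded differences, the probability that some block occurs more often among the $\mathbf u_i$ than in the deck is at most

$$
(L+1)^q\,q^b\exp(-t\delta^2q^{-2b}/2).
$$

In that event the user sends an arbitrary message. Otherwise, it fixes an ordering $y\in\mathcal O$ that begins with $\mathbf u_1,\dots,\mathbf u_t$. It announces the index $j$ of Lemma 2(a), with $\eta=q^{-\delta L}$. Rearranging the blocks of $\mathbf R$ by $g_j$ and keeping the first $t$ gives $\mathbf A(\mathbf w)$. This is (2).

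*Decoding.* Let $H(P_{\mathbf s})\le h$, and decode the blocks of $\mathbf G\mathbf s$ separately. By (4) and bounded differences, more than $2\delta t$ of them are wrong with probability at most $(L+1)^qe^{-2\delta^2t}$. Otherwise $\mathbf s$ lies in a known list of at most $2^tq^{2\delta tb+b}\le q^{3\delta L+b}$ vectors, where the factor $q^b$ covers the leftover coordinates. Add $r=\lceil4\delta L/D\rceil$ check columns. They identify $\mathbf s$ except with probability $q^{b-\delta L}$.

*Size.* By (5), $\ell_1\le\log J+Dr\le(H(P)+10\delta)L+O(\log L)$. Also $ta\le(h/D+3\delta)L$, so for large $L$,

$$
\ell_2=ta+r\le\ell_0=t'a+r\le(h/D+11\delta)L .
$$

All the failure probabilities decay exponentially in $L$, uniformly in $P$ and $h$. ∎

### E. Arbitrary Sparsity

Let $\mathcal W=\mathcal W_K$, $\Gamma=\mathbb F_q^*$, $N'=N-1$ and $\lambda=\log(L/K)$. Fix $\xi\in(0,1]$. The additive loss in Lemma 3 is too large when $K=o(L)$, so we distinguish two cases at a large constant $\lambda_0$.

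**Case 1: $\lambda\ge\lambda_0$.** We map the input linearly to a vector of constant density. Put $\delta=\xi/8$. Choose an integer $C\ge2N'^2/\delta^2$ so large that

$$
\theta=(1-\delta)\log(C/N')-\log2\quad\text{satisfies}\quad\log(eq^2C)\le(1+2\delta)\theta. \tag{6}
$$

This is possible because $(1+2\delta)(1-\delta)>1$. The constant $\lambda_0$ is chosen after $C$, large enough for the estimates below.

Set up $d=\lceil\lambda/\theta\rceil$ tables of $CK$ cells each, and let $L'=dCK$. In each table, give each coordinate $k\in[L]$ a uniform cell and a uniform nonzero multiplier. These choices are independent and public. The linear map $\mathbf B:\mathbb F_q^L\to\mathbb F_q^{L'}$ adds each entry, times its multiplier, to its cell in every table.

*Encoding.* For our choice of $\Gamma$, the law $P_{\mathbf v}$ depends only on the fraction $\rho$ of nonzero entries. The distance between two such laws is the difference of their fractions. The entropy is at most $\rho\log(eq/\rho)$, which increases with $\rho$.

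The weight of $\mathbf B\mathbf w$ has the same distribution for all $\mathbf w\in\mathcal W_K$, with some mean $\mu\le dK$. Apply Lemma 3 at length $L'$ with slack $1/C$. Take $P$ to be the law of density $\mu/L'\le1/C$, and take $h=\min\{1,(N'/C)\log(eqC)\}$. Encode $\mathbf w$ by applying this code to $\mathbf B\mathbf w$.

The weight of $\mathbf B\mathbf w$ depends on $dK$ independent cell–multiplier pairs, each affecting it by at most $2$. So it is within $\gamma L'$ of $\mu$ except with probability $2e^{-\gamma^2K/2}$. Every $\mathbf w\in\mathcal W_K$ is therefore $e^{-\Omega(K)}$-encodable.

*Decoding.* Let $\mathbf s$ have weight at most $N'K$. Every table of $\mathbf B\mathbf s$ has density at most $N'/C$. Hence $H(P_{\mathbf B\mathbf s})\le h$, and $\mathbf B\mathbf s$ is recovered except with probability $e^{-\Omega(K)}$. Call a coordinate a *candidate* if at least $(1-\delta)d$ of its cells are nonzero in $\mathbf B\mathbf s$.

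Condition on the cells and multipliers of the support of $\mathbf s$. The other coordinates are then candidates independently, each with probability at most

$$
2^d(N'/C)^{(1-\delta)d}=q^{-d\theta}\le K/L .
$$

So there are at most $(N'+2)K$ candidates in all, except with probability $e^{-K/3}$.

Next, without conditioning, count the pairs $(k,i)$ such that $k$ is in the support and shares its cell in table $i$ with another support coordinate. The mean of this count is at most $dN'^2K/C\le\delta^2dK/2$. Each of the at most $dN'K$ cell choices affects it by at most $2$. So it exceeds $\delta^2dK$ with probability at most $e^{-\delta^4K/(8N')}$. A support coordinate that is not a candidate contributes more than $\delta d$ pairs. Outside this event, at most $\delta K$ support coordinates are missed.

Thus, except with probability $e^{-\Omega(K)}$, the vector $\mathbf s$ has at most $\delta K$ nonzero entries outside a known set of at most $(N'+2)K$ coordinates. The number of such vectors is at most

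$$
q^{(N'+3)K}\Big(\frac{eL}{\delta K}\Big)^{\delta K}\le q^{2\delta K\lambda}.
$$

Add $\lceil3\delta K\lambda/D\rceil$ check columns on $\mathbb F_q^L$. They identify $\mathbf s$ except with probability $q^{-\delta K\lambda}$.

*Performance Analysis:* Before these last columns are added, Lemma 3 and $N'\ge D$ give

$$
\ell_1\le dK\log(eq^2C),\qquad\ell_2\le\ell_0\le\frac{N'}D\,dK\log(eq^2C).
$$

By (6), $d\log(eq^2C)\le(1+2\delta)(\lambda+\theta)\le(1+3\delta)\lambda$. The final size therefore satisfies

$$
\ell_1\le(1+6\delta)K\lambda+D,\qquad\ell_2\le\ell_0\le(1+6\delta)\frac{N'K\lambda}D+1 .
$$

By (1), $E_1\ge K\lambda$ and $E_{N-1}\ge N'K(\lambda-\log N')$. For large $\lambda_0$, the two bounds are at most $(1+\xi)E_1$ and $(1+\xi)E_{N-1}/D$.

**Case 2: $\lambda<\lambda_0$.** Apply Lemma 3 directly. Let $P$ be the common law $P_{\mathbf w}$ of the inputs, and let

$$
h=\min\{1,\ (E_{N-1}+q\log(L+1))/L\}.
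$$

Since $\mathcal W$ is a single orbit, (4) gives $LH(P)\le E_1+q\log(L+1)$. If $\mathbf s\in j\mathcal W$ with $j\le N-1$, then $\mathcal O_{\mathbf s}\subseteq j\mathcal W$, so (4) also gives $H(P_{\mathbf s})\le h$.

In this case $E_{N-1}\ge E_1\ge K/2\ge q^{-\lambda_0}L/2$. The slack $\xi q^{-\lambda_0}/(4D)$ therefore yields the same two bounds for large $K$.

In both cases, Lemma 1 turns the key code into a scheme. This proves the main achievability result.

**Theorem 2.** *Fix $1\le T<U<N$, a prime power $q\ge N+U$, and $\xi>0$. There are $K_0,c>0$ such that, for all $L\ge K\ge K_0$, there is an $e^{-cK}$-scheme for $\mathcal W_K$ with*

$$
\ell_1\le(1+\xi)E_1,\qquad\ell_0,\ \ell_2\le(1+\xi)\frac{E_{N-1}}{U-T}.
$$

*Remark 1 (Other Inputs).* Case 2 applies to any single orbit under permutations and scalings by a subgroup $\Gamma$. It gives costs at most $(E_{N-1}/D,\ E_1,\ E_{N-1}/D)$ plus $\xi L$ in each entry, for large $L$. Examples are sign vectors, ternary vectors of weight $K$, and quantized vectors of fixed composition. Theorem 2 also extends to $\mathcal W_{\le K}$ with $\ell_0$ and $\ell_1$ doubled. One writes the input as a sum of two vectors in $\mathcal W_K$, and encodes them with independent keys and the same sketch.

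*Remark 2 (Length of the Public Seed).* The argument of [21] makes $\Theta$ short. Each error probability and distance in Section II is an average over $\Theta$ of a number in $[0,1]$, and there are $O(|\mathcal W|^{2N})$ of them. By bounded differences and a union bound, some fixed collection of $O(\varepsilon^{-2}E_1)$ values of $\Theta$ approximates all these averages within $\varepsilon$. A uniform index into this collection gives a $2\varepsilon$-scheme. For $\varepsilon=e^{-cK}$, the index has at most $2cK+O(\log E_1)$ symbols. Decreasing $c$ makes this an arbitrarily small fraction of $E_1$ for large $K$.

## IV. Converse

Consider any $\varepsilon$-scheme for any set $\mathcal W$, with $\varepsilon\le1/(8N)$. We use only the pattern $\mathcal U_1=[N]$ and $\mathcal U_2=[U]$. Split the survivors into $\mathcal T=[T]$ and $\mathcal A=[U]\setminus[T]$, so that $|\mathcal A|=D$. User $N$ drops out after sending $X_N$.

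Fix all inputs except $\mathbf w_N$. Given all the randomness, the output of user 1 is a function of $X_N$. It is therefore correct for at most $q^{\ell_1}$ values of $\mathbf w_N$. Averaging over the randomness gives

$$
q^{\ell_1}\ge(1-\varepsilon)|\mathcal W|. \tag{7}
$$

For the other two costs, we find a large part of a decoder's data that is nearly independent of the aggregate. The remaining part must then be long.

Let $S=(\Theta,X_N,\{M_{N\to m}\}_{m\in\mathcal T})$. Because the masks are self-generated, the law of $S$ depends on the inputs only through $\mathbf w_N$. Exchanging the inputs of users $U$ and $N$ preserves the aggregate and the inputs of $\mathcal T$, and $S$ is part of the view of $\mathcal T$. Hence the laws of $S$ under any two values of $\mathbf w_N$ are within $\varepsilon$.

Take $\mathcal I\subseteq[U]$ with $1\le|\mathcal I|\le T$. Fix the inputs of these users, and put $i=|\mathcal I\cap\mathcal A|$. Let $F$ consist of:

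- all the masked inputs;
- the mask-elimination messages of $\mathcal T$;
- the data $\{Z_m\}_{m\in\mathcal I}$, with the $i$ messages $M_{N\to m}$, $m\in\mathcal I\cap\mathcal A$, removed.

Each of the following operations changes the law of $F$ by at most $\varepsilon$.

1. *Replacing $\mathbf w_N$.* With the other inputs fixed, $F$ is a function of $S$ and $(V_1,\dots,V_{N-1})$. The latter tuple is independent of $S$.
2. *Exchanging $\mathbf w_N$ and $\mathbf w_k$, for $k\notin\mathcal I$.* This preserves the aggregate and the inputs of $\mathcal I$, and $F$ is part of the view of $\mathcal I$.

An exchange, a replacement and a second exchange alter any one input outside $\mathcal I$ arbitrarily. So the law of $F$, under any choice of the inputs outside $\mathcal I$, is within $3N\varepsilon$ of one reference law $\nu$.

Now consider the decoder of a user in $\mathcal I$. Its output is determined by $F$, the $i$ removed offline messages, and the $D-i$ mask-elimination messages of $\mathcal A\setminus\mathcal I$. Indeed, the messages of $\mathcal A\cap\mathcal I$ can be computed from these data. The output therefore lies in a set $\mathcal L(F)$ of at most $q^{i\ell_0+(D-i)\ell_2}$ vectors.

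With the inputs of $\mathcal I$ fixed, there are $q^{E_{N-|\mathcal I|}}$ possible aggregates $\mathbf s$. For each, choose inputs that produce it. Correctness and the bound above give $\Pr_{F\sim\nu}[\mathbf s\in\mathcal L(F)]\ge1-(3N+1)\varepsilon\ge1/2$. Summing over $\mathbf s$ yields

$$
q^{i\ell_0+(D-i)\ell_2}\ge\tfrac12\,q^{E_{N-|\mathcal I|}} .
$$

Take first $\mathcal I=\{1\}$, so that $i=0$, and then $\mathcal I\subseteq\mathcal A$. Together with (7), this proves the following.

**Theorem 3.** *For any input set $\mathcal W$, every $\varepsilon$-scheme in the model of Section II with $\varepsilon\le1/(8N)$ satisfies*

$$
\ell_1\ge E_1-1,\qquad D\ell_2\ge E_{N-1}-1,
$$

$$
i\ell_0+(D-i)\ell_2\ge E_{N-i}-1\quad\text{for }1\le i\le\min\{D,T\}. \tag{8}
$$

The case $i=1$ of (8) is always available, and gives $\ell_0\ge E_{N-1}-1-(D-1)\ell_2$. If $U\le2T$, we may also take $i=D$, which gives $D\ell_0\ge E_{N-D}-1$. In that case $N-1\le2(N-D)$, so $E_{N-D}\ge E_{N-1}/2$ by subadditivity. By (1), $E_{N-D}=E_{N-1}$ if $D=1$ or $(N-D)K\ge L$. Combining these bounds with Theorem 2, with $\xi$ tending to zero slowly, we obtain the characterization.

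**Theorem 4.** *Fix $1\le T<U<N$ and a prime power $q\ge N+U$, and let $K\to\infty$ with arbitrary $L\ge K$. Consider schemes for $\mathcal W_K$ in the model of Section II with $\varepsilon\to0$. Put $\ell^*=E_{N-1}/(U-T)$. The following hold up to factors $1+o(1)$.*

1. *The minimum values of $\ell_1$ and $\ell_2$ are $E_1$ and $\ell^*$.*
2. *Among schemes with $\ell_2=\ell^*$, the minimum value of $\ell_0$ is $\ell^*$. One scheme attains all three minima.*
3. *If $U\le2T$, then $\ell_0\ge\ell^*/2$, whatever the online costs. If in addition $U=T+1$ or $(N-U+T)K\ge L$, the achievable costs are exactly those with $\ell_0\ge\ell^*$, $\ell_1\ge E_1$ and $\ell_2\ge\ell^*$.*

*For $K=o(L)$,*

$$
\ell^*=(1+o(1))\,\frac{N-1}{U-T}\,K\log\frac LK .
$$

*Remark 3 (Computation).* These results concern communication. The encoders search the list of Lemma 2, whose length is exponential in that of the masked input. The constant $K_0$ given by the proof is also large. We make no claim that the schemes are computationally practical.

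## V. Conclusion

For dealer-free top-$K$ secure aggregation with self-generated masks and vanishing error and leakage, we found the asymptotically minimal offline cost of optimal online communication. It equals the length of one mask-elimination message, and at a given sparsity $K$ it grows only logarithmically with the model dimension. With zero error and perfect security, linear offline cost suffices for the online costs of [1], up to a logarithmic term. It remains open to find efficient encoders, to determine the zero-error optimum, and to describe the full trade-off between the offline and mask-elimination costs outside the cases covered by Theorem 4.
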